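# BYZANTINE-ROBUST ESCAPE FROM SADDLE POINTS OVER NON-IID DATA WITH DIMENSION-FREE ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

He, Zhu and Ling proved that compressed robust stochastic model aggregation (C-RSA) reaches a neighborhood of a stationary point of a penalized cost. That point may be a saddle. Using a new method, we strengthen this conclusion to a *second-order* guarantee for the original cost $F$ on $\mathbb R^d$. Suppose that at most $b<K/2$ of $K$ workers are Byzantine, the local costs have Lipschitz gradients and Hessians, the stochastic gradients have bounded second moments, $F$ is bounded below, and bounds on these parameters are known. Let $\kappa=b/(K-2b)$, and let $\zeta$ and $h$ be known bounds on the heterogeneity of the gradients and Hessians. For any fixed $\theta\in(0,1]$, the method finds with high probability a point where
$$\|\nabla F\|\le2\sqrt\kappa\,\zeta+\epsilon,\qquad \lambda_{\min}(\nabla^2F)\ge-(2+\theta)\sqrt\kappa\,h-O(\sqrt\epsilon).$$
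No method can guarantee errors below $\sqrt\kappa\zeta$ and $(1-2/d)\sqrt\kappa h$. Each worker exchanges $\tilde O(\epsilon^{-2})$ vectors, a number that depends only polylogarithmically on $d$. Under the per-round budget of C-RSA, the method takes $\tilde O(\epsilon^{-4})$ rounds. The leading term of this count has a factor $d^2$, which disappears when the sample losses are also smooth.

***Index Terms***— Federated learning, Byzantine-robustness, saddle points, non-IID data.

## 1. INTRODUCTION

In federated learning, a master node trains a model on data that stay with the workers. The costs are typically *non-convex*, the data are *non-IID*, the links have *limited bandwidth*, and some workers may be *Byzantine*. He, Zhu and Ling [1] address these four difficulties with C-RSA, a sparsified version of RSA [2]. Their main theorem bounds the mean squared Moreau-envelope gradient of an $\ell_1$-penalized cost by $O(1/\sqrt T)+O(\lambda^2b^2\gamma)$. Here $T$ is the number of rounds, $\lambda$ the penalty parameter, and $\gamma$ the compression ratio.

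First-order guarantees for the unpenalized cost are now well understood. With $\kappa$ and $\zeta$ as above, the optimal gradient error has order $\sqrt\kappa\zeta$ when $b/K$ is bounded away from $1/2$ [3, 4]. The work of [5] determines the oracle complexity for methods built on robust aggregators, and [6, 7] incorporate compression. None of these guarantees excludes a saddle point.

Less is known about second-order guarantees. The method of [8] escapes saddle points over IID data. The method of [9] combines local cubic Newton steps, and relies on each local gradient and Hessian being close to the global one. The closest work is [10]. Given gradients with adversarial error $\tau$, it attains gradient norm $O(\tau)$ and curvature error $\tilde O(\tau^{2/5}d^{1/5})$, and it proves a curvature lower bound $\Omega(\sqrt\tau)$ for that oracle. The smoothing approach of [11] also loses a power of $d$. Over non-IID data, $\tau$ cannot be brought below $\sqrt\kappa\zeta$, so more samples do not remove these powers of $d$.

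The obstacle is that a random vector has a component of only about $d^{-1/2}$ along the escape direction, which a tiny attack can cancel. We respond by drawing the perturbation *from the disagreement among the received messages*. An attack along any direction then creates noise along that same direction. Our contributions are as follows.

**C1)** We give an aggregation rule that returns an estimate together with a small ellipsoid containing its error, for every $b<K/2$.

**C2)** We propose disagreement-perturbed descent (DPD). Under the assumptions of [1], a lower-bounded cost and Lipschitz Hessians, DPD with known parameter bounds has limiting errors at most $2\sqrt\kappa\zeta$ and $(2+\theta)\sqrt\kappa h$. Without Lipschitz Hessians, the curvature guarantee holds for a Gaussian smoothing of $F$.

**C3)** We show that both errors are optimal in terms of $\zeta$ and $h$, up to factors $2$ and $(2+\theta)/(1-2/d)$. To our knowledge, this is the first optimal-order curvature guarantee over non-IID data.

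**C4)** We show that knowing only the *size* of the aggregation error is not enough. With polynomially many queries, errors of size $\tilde O(d^{-1/2})$ can already prevent escape.

We borrow the outer loop, which alternates gradient steps with randomly signed negative-curvature steps, from works such as [12]. The inner loop is a noisy power method [13]. That non-isotropic noise can remove dimension factors was observed in [14], where the required correlation with negative curvature is assumed. The aggregation weights are those of Student-$t$ M-estimation [15].

## 2. PROBLEM STATEMENT

There are one master node and $K$ workers. An unknown set $\mathcal R$ of $r\ge K-b$ workers is regular, where $1\le b<K/2$. The cost is
$$F(x)=\frac1r\sum_{k\in\mathcal R}f_k(x),\qquad f_k(x)=\mathbb E_{\xi\sim\mathcal D_k}f(x,\xi),\qquad x\in\mathbb R^d.\tag{1}$$
The regularized cost of [1] is covered, up to scaling, by counting the master node as one more regular worker whose cost is the regularizer. The Byzantine workers may collude and send anything. They know all costs and all past and current messages, but not random numbers that have yet to be drawn.

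We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. For a family $(A_k)_{k\in\mathcal R}$ with average $\bar A$, let
$$\operatorname{rms}(A_k)=\Big(\frac1r\sum_{k\in\mathcal R}\|A_k\|^2\Big)^{1/2},\qquad \operatorname{sd}(A_k)=\operatorname{rms}(A_k-\bar A).$$
Both satisfy the triangle inequality, and $\operatorname{rms}^2=\operatorname{sd}^2+\|\bar A\|^2$. Set $\kappa=b/(K-2b)$. The heterogeneity parameters $\zeta,h$ are any numbers such that, for all $x,y$,
$$\operatorname{sd}(\nabla f_k(x))\le\zeta,\qquad \operatorname{sd}(\nabla f_k(x)-\nabla f_k(y))\le h\|x-y\|.\tag{2}$$

**Definition 1 (Exchanges and rounds).** In an *exchange*, the master node broadcasts one vector in $\mathbb R^d$ and each worker returns one. A *round* has the budget of one C-RSA iteration: the master node broadcasts $l=\gamma d$ real numbers, and each worker sends $l$ signs and computes one stochastic gradient.

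We use the limited bandwidth simply by rounding replies and sending vectors in blocks. Local arithmetic, including the solution of a monotone scalar equation, is taken to be exact.

## 3. DISAGREEMENT-PERTURBED DESCENT

DPD is given $b,\zeta,h$ and the constants $L,M,\Delta,\rho$ of Section 4.1. Fix accuracies $\epsilon_1\in(0,M]$ and $\epsilon_2\in(0,L]$, a slack $\theta\in(0,1]$, and a failure probability $p\in(0,1)$. Set
$$\delta=\frac{\epsilon_2}{20},\quad \delta'=\frac{\delta}{1+\sqrt\kappa},\quad \tau_1=\sqrt\kappa\zeta+\frac{\epsilon_1}4,\quad \tau_2=\sqrt\kappa h+6\delta,\quad m=4+\Big\lceil\frac{12}\theta\Big\rceil,\quad \eta=\frac{\theta}{21L},$$
$$R=\Big\lceil\log_2\frac3p\Big\rceil,\qquad S=R\Big(1+\frac{3\rho^2\Delta}{\delta^3}\Big),\qquad J=\Big\lceil\frac{3}{\theta\eta\tau_2}\log\frac{6S\sqrt d}{p}\Big\rceil.$$

**Aggregation.** The rule $\operatorname{Agg}_{\nu,A}$, with $0<\nu\le A$, takes vectors or matrices $Y_1,\dots,Y_K$. Given a center $c$, it computes
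$$d_k=\|Y_k-c\|^2+\frac{\nu^2}{2\kappa},\qquad \pi_k=\frac{t}{t+d_k},$$
where $t>0$ is the unique solution of $\sum_{k=1}^K\pi_k=K-b$. It then sets
$$c^+=\frac1{K-b}\sum_{k=1}^K\pi_kY_k,\qquad B_k=\frac{Y_k-c}{\sqrt{b(t+d_k)}}.\tag{3}$$
Starting from $c=0$, it makes $\lceil(1+\kappa)\log(2A^2/\nu^2)\rceil$ such passes, replacing $c$ by $c^+$ between passes. It returns the last $c^+$ and $B_1,\dots,B_K$.

**Replies.** When asked for gradients at $x$, the regular workers return $y_k$ such that
$$\|\bar y-\nabla F(x)\|+\sqrt\kappa\operatorname{rms}(y_k-\nabla f_k(x))\le\epsilon_1/8.\tag{4}$$
At the start of a curvature search at $x$, each regular worker fixes a symmetric matrix $H_k$, which it never forms explicitly. It answers a query $V\in\mathbb R^{d\times m}$, $\|V\|=1$, with a matrix $Y_k$. We require
$$\|H_k\|_{\rm op}\le L,\qquad \|H_k-\nabla^2f_k(x)\|_{\rm op}\le\delta',\qquad \operatorname{rms}(Y_k-H_kV)\le\delta'/\sqrt d.\tag{5}$$
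Section 4.4 shows how to meet (4) and (5) with high probability using only stochastic gradients.

---
**Algorithm 1** Curvature Search at $x$ (Master Node)

Draw a standard Gaussian $V\in\mathbb R^{d\times m}$ and normalize it to $\|V\|=1$. Repeat $J$ times:

1. Broadcast $V$, receive $Y_1,\dots,Y_K$, and compute $(\hat Y,B_1,\dots,B_K)=\operatorname{Agg}_{\delta,2L}(Y_1,\dots,Y_K)$.
2. If $\langle V,\hat Y\rangle\le-\tau_2$, return $V$.
3. Draw $W\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,\frac\eta m\Sigma)$ columns, where
$$\Sigma=(\tau_2-3\delta)\sum_{k=1}^KB_kB_k^\top+\frac\delta dI.$$
4. Set $V^+=V-\eta\hat Y+W$ and $V\leftarrow V^+/\|V^+\|$.

If no iteration returns, report "none".

---
**Algorithm 2** DPD (Master Node)

Make at most $R$ runs. Each starts with $x=x^0$ and a counter $D=0$, and repeats the following while $D\le2\Delta$:

1. Broadcast $x$, receive gradient replies, and let $g$ be the center returned by $\operatorname{Agg}_{\epsilon_1/8,\,2M}$.
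2. If $\|g\|>\tau_1+\epsilon_1/2$, set $x\leftarrow x-\frac{\|g\|-\tau_1}{L\|g\|}g$ and add $\epsilon_1^2/(8L)$ to $D$.
3. Otherwise, run Algorithm 1 at $x$.
   - If it reports "none", output $\hat x=x$ and stop.
   - If it returns $V$, pick column $V_j$ with probability $\|V_j\|^2$. Set $x\leftarrow x\pm\frac{2\delta}{\rho}\frac{V_j}{\|V_j\|}$ with a uniformly random sign, and add $2\delta^3/(3\rho^2)$ to $D$.

If no run stops, output $\hat x=x^0$.

---

The matrix $\Sigma$ need not be formed, since a column of $W$ is a Gaussian combination of the columns of the $B_k$ plus an isotropic Gaussian vector. It is essential that $W$ is drawn *after* the replies arrive.

## 4. CONVERGENCE ANALYSIS

### 4.1. Assumptions

**Assumption 1 (Lipschitz Continuous Gradients).** *For each $k\in\mathcal R$, $\nabla f_k$ is $L$-Lipschitz.*

**Assumption 2 (Bounded Gradients and Initial Gap).** *The regular workers draw independent samples, with $\mathbb E\nabla f(x,\xi)=\nabla f_k(x)$ and $\mathbb E\|\nabla f(x,\xi)\|^2\le M^2$ for $\xi\sim\mathcal D_k$. Also, $F(x^0)-\inf F\le\Delta$, where $\Delta>0$.*

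**Assumption 3 (Lipschitz Continuous Hessians).** *The regular costs are twice differentiable, and for some $\rho>0$ and all $x,y$,*
$$\frac1r\sum_{k\in\mathcal R}\|\nabla^2f_k(x)-\nabla^2f_k(y)\|_{\rm op}^2\le\rho^2\|x-y\|^2.$$

The first two assumptions are Assumptions 1 and 3 of [1], with the initial gap made explicit. The third implies that $\nabla^2F$ is $\rho$-Lipschitz. We say that the *samples are smooth* if, in addition, every $f(\cdot,\xi)$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and a sample can be reused at several points.

Condition (2) is not a further restriction. One can always take $\zeta=M$, and for any valid $\zeta$ one can take
$$h=\min\{L,\sqrt{2\rho\zeta}\}.\tag{6}$$
The bounds $M$ and $L$ follow from $\operatorname{sd}\le\operatorname{rms}$. The remaining bound is Landau's inequality. For a unit vector $v$ and $\ell>0$, the quotient $(\nabla f_k(x+\ell v)-\nabla f_k(x-\ell v))/(2\ell)$ has sd at most $\zeta/\ell$. It differs from $\nabla^2f_k(x)v$ by at most $\rho\ell/2$ in rms. Optimizing $\ell$ and integrating along segments gives (6).

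### 4.2. Aggregation Error and Gaussian Inverse Moments

**Lemma 1.** *Let $\bar Y$ be the average of the regular inputs, and suppose $\|\bar Y\|\le A$. Whatever the other inputs are, the output $(\hat Y,B_1,\dots,B_K)$ of $\operatorname{Agg}_{\nu,A}$ satisfies $\sum_k\|B_k\|^2\le1$ and*
$$\bar Y-\hat Y=\sum_{k=1}^Ka_kB_k\quad\text{for some }a\in\mathbb R^K\text{ with }\|a\|^2\le\kappa\operatorname{sd}(Y_k)^2+\nu^2.$$
*In particular, $\|\bar Y-\hat Y\|\le\|a\|\le\sqrt\kappa\operatorname{sd}(Y_k)+\nu$.*

*Proof.* Consider one pass. First, $\sum_k\|B_k\|^2\le\frac1b\sum_k(1-\pi_k)=1$.

Let $w_k=(K-b)/r$ for $k\in\mathcal R$, and $w_k=0$ otherwise. Then $w_k\in[0,1]$ and $\sum_kw_k=\sum_k\pi_k=K-b$. Hence
$$\bar Y-c^+=\sum_k\frac{w_k-\pi_k}{K-b}(Y_k-c)=\sum_ka_kB_k,\qquad a_k=\frac{(w_k-\pi_k)\sqrt{b(t+d_k)}}{K-b}.$$
Since $w_k^2\le w_k$ and $\pi_k(t+d_k)=t$,
$$(w_k-\pi_k)^2(t+d_k)\le w_kd_k+t(\pi_k-w_k).$$
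The last term sums to zero over $k$. Together with Cauchy–Schwarz, this gives
$$\|\bar Y-c^+\|^2\le\|a\|^2\le\frac b{K-b}\Big(\operatorname{sd}(Y_k)^2+\frac{\nu^2}{2\kappa}+\|\bar Y-c\|^2\Big).$$
We have $b/(K-b)=\kappa/(1+\kappa)$. After $n$ passes, therefore,
$$\|a\|^2\le\kappa\operatorname{sd}(Y_k)^2+\nu^2/2+e^{-n/(1+\kappa)}A^2.$$
The chosen number of passes makes the last term at most $\nu^2/2$. ∎

The coefficient $\kappa$ equals the lower bound for aggregation rules in [4]. What we need beyond this is the representation through the known $B_k$, which restricts the *direction* of the error.

The next bound is of a kind familiar from James–Stein estimation. It says that, in at least five dimensions, noise pushes a vector away from zero.

**Lemma 2.** *If $m\ge5$, $u\in\mathbb R^m$, $s>0$ and $z\sim\mathcal N(0,I_m)$, then*
$$\mathbb E\|u+sz\|^{-2}\le\big(\|u\|^2+(m-4)s^2\big)^{-1}.$$

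*Proof.* By scaling, take $s=1$. Then $\|u+z\|^2$ is a $\chi^2_{m+2N}$ variable, where $N$ is Poisson with mean $\|u\|^2/2$. The expectation is thus $\mu=\mathbb E(m-2+2N)^{-1}$. Shifting the index in the Poisson sum gives
$$\|u\|^2\mu=\mathbb E\frac{2N}{m-4+2N}=1-(m-4)\,\mathbb E\frac1{m-4+2N}\le1-(m-4)\mu.\qquad∎$$

### 4.3. Convergence of DPD

Below, $\tilde O$ hides absolute constants and polylogarithmic factors in the parameters, including $d$, $K$ and $1/p$. Define
$$N_1=1+\frac{L\Delta}{\epsilon_1^2}+\frac{\rho^2\Delta}{\epsilon_2^3},\qquad N_2=\frac{L}{\theta^3\epsilon_2}\Big(1+\frac{\rho^2\Delta}{\epsilon_2^3}\Big),\qquad n_1=1+\frac{\kappa M^2}{\epsilon_1^2},$$
$$n_2=\begin{cases}(1+\kappa)L^2/\epsilon_2^2&\text{if the samples are smooth,}\\ 1+(1+\kappa)^2d^2M^2\rho^2/\epsilon_2^4&\text{in general.}\end{cases}$$

**Theorem 1 (Second-Order Convergence of DPD).** *Suppose that Assumptions 1–3 hold and $1\le b<K/2$. Against any Byzantine strategy, with probability at least $1-p$,*
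$$\|\nabla F(\hat x)\|\le2\sqrt\kappa\,\zeta+\epsilon_1,\qquad \lambda_{\min}(\nabla^2F(\hat x))\ge-(2+\theta)\sqrt\kappa\,h-\epsilon_2.\tag{7}$$
*DPD makes $\tilde O(N_1+N_2)$ exchanges, and each regular worker computes $\tilde O(N_1n_1+N_2n_2)$ stochastic gradients. It can be run in*
$$T=\tilde O\big((N_1+N_2)/\gamma+N_1n_1+N_2n_2\big)\ \text{rounds}.$$

Take the usual scaling $\epsilon_1=\epsilon$ and $\epsilon_2=\sqrt{\rho\epsilon}$, with $\theta$ fixed and $\epsilon$ small. Then there are $\tilde O(L\Delta/\epsilon^2)$ exchanges. With smooth samples,
$$T=\tilde O\Big(\frac{\kappa L\Delta M^2}{\epsilon^4}+\frac{(1+\kappa)L^3\Delta}{\rho\epsilon^3}+\frac{L\Delta}{\gamma\epsilon^2}\Big).$$
The leading term has the form of the first-order complexity in [5], with $M^2$ as the variance bound. Curvature search and limited bandwidth add only lower-order terms. Without smooth samples, the leading term is $(1+\kappa)^2d^2L\Delta M^2/\epsilon^4$. In both cases, the order $\epsilon^{-4}$ corresponds, up to logarithms, to the $1/\sqrt T$ rate of [1].

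By (6), the limiting curvature error can always be made at most $(2+\theta)\sqrt{2\kappa\rho\zeta}$. For $\tau=\sqrt\kappa\zeta$, this is $O(\kappa^{1/4}\sqrt{\rho\tau})$. It has no power of $d$, and for small $\kappa$ it lies below even the $\Omega(\sqrt\tau)$ lower bound of [10]. There is no contradiction, because DPD uses the individual messages and the regularity of the local Hessians.

A second-order conclusion also holds without Assumption 3.

**Corollary 1.** *Suppose only Assumptions 1 and 2. Let $F_s(x)=\mathbb EF(x+sz)$, where $z\sim\mathcal N(0,I_d)$ and $s=\epsilon_1/(L\sqrt d)$. With probability at least $1-p$, DPD applied to the smoothed costs gives*
$$\|\nabla F(\hat x)\|\le2\sqrt\kappa\zeta+2\epsilon_1,\qquad \lambda_{\min}(\nabla^2F_s(\hat x))\ge-(2+\theta)\sqrt\kappa h-\epsilon_2.$$
*It takes $\tilde O(\epsilon_1^{-4})$ rounds, with a factor polynomial in $d$, $1/\epsilon_2$ and the other parameters.*

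*Proof.* Use the stochastic gradients $\nabla f(x+sz,\xi)$. By Jensen's inequality, $L,M,\zeta,h$ remain valid, and the initial gap grows by at most $Ls^2d/2$. The densities of $\mathcal N(x,s^2I)$ and $\mathcal N(y,s^2I)$ are within $\|x-y\|/s$ in $L^1$, and $\|\nabla^2f_k\|_{\rm op}\le L$ almost everywhere. Hence Assumption 3 holds with $\rho=L/s$. Also, $\|\nabla F-\nabla F_s\|\le Ls\sqrt d=\epsilon_1$. Apply Theorem 1, in which $N_1,N_2,n_1,n_2$ are now each $O(\epsilon_1^{-2})$. ∎

These results concern DPD and not the iterates of C-RSA. Unlike C-RSA, DPD needs an upper bound on the number of Byzantine workers. We do not claim to improve the sample complexity of [8] over IID data.

### 4.4. Proof of Theorem 1

Steps 1–3 assume that (4) and (5) always hold. Step 4 removes this assumption.

**Step 1: a returned matrix has negative curvature.** Fix a search, and let $H=\frac1r\sum_{k\in\mathcal R}H_k$. In one iteration, write $E=HV-\hat Y$.

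Applying (2) to each column gives $\operatorname{sd}(\nabla^2f_k(x)V)\le h$. By (5), $\operatorname{sd}(Y_k)\le h+2\delta'$ and $\|\bar Y\|\le2L$. Lemma 1 yields
$$E=\sum_ka_kB_k+(HV-\bar Y),\qquad \|a\|\le\sqrt\kappa h+3\delta=\tau_2-3\delta,\qquad \|HV-\bar Y\|\le\frac{\delta}{\sqrt d}.$$
For every unit vector $e$, two applications of Cauchy–Schwarz give
$$\|e^\top E\|\le(\tau_2-3\delta)\Big(\sum_k\|e^\top B_k\|^2\Big)^{1/2}+\frac\delta{\sqrt d}\le\sqrt{(\tau_2-2\delta)\,e^\top\Sigma e}.\tag{8}$$
Since $\operatorname{tr}\Sigma\le\tau_2-2\delta$, summing the square of (8) over an orthonormal basis gives $\|E\|\le\tau_2-2\delta$. If the search returns $V$, it follows that
$$\langle V,\nabla^2F(x)V\rangle\le\langle V,\hat Y\rangle+\|E\|+\delta'\le-\delta.\tag{9}$$

**Step 2: strong negative curvature is found.** Suppose that the second inequality of (7) fails at $x$. Let $-\lambda$ be the smallest eigenvalue of $H$, with unit eigenvector $e$. By (5),
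$$L\ge\lambda\ge(2+\theta)\sqrt\kappa h+19\delta\ge(2+\theta)\tau_2.$$
We track the scale-invariant potential $\Psi(V)=\|V\|/\|e^\top V\|\ge1$.

Consider an iteration that does not return, so that $q=\langle V,\hat Y\rangle>-\tau_2$. Condition on everything before $W$ is drawn, including the Byzantine replies.

We first bound the numerator of $\Psi(V^+)$. From $(H+\lambda I)(LI-H)\succeq0$,
$$\|HV\|^2\le(L-\lambda)\langle V,HV\rangle+L\lambda\le L(q+\tau_2)+L\lambda.$$
Since $\|E\|^2\le\tau_2^2\le L\lambda/4$, we get $\|\hat Y\|^2\le2L(q+\tau_2)+\frac52L\lambda$. Using $\eta L\le1$ and $q+\tau_2>0$,
$$\mathbb E\|V^+\|^2=1-2\eta q+\eta^2\|\hat Y\|^2+\eta\operatorname{tr}\Sigma\le1+3\eta\tau_2+\tfrac52\eta^2L\lambda.\tag{10}$$

For the denominator, put
$$u=e^\top V,\qquad u'=(1+\eta\lambda)u+\eta e^\top E,\qquad s^2=\frac\eta m\,e^\top\Sigma e>0.$$
Then $e^\top V^+=u'+sz$, with $z$ standard Gaussian in $\mathbb R^m$. By (8), $\eta\|e^\top E\|\le s\sqrt{\eta\tau_2m}$, so the attack along $e$ is controlled by the noise along $e$. Consequently,
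$$(1+\eta\lambda)^2\|u\|^2\le\big(\|u'\|+s\sqrt{\eta\tau_2m}\big)^2\le\Big(1+\frac{\eta\tau_2m}{m-4}\Big)\big(\|u'\|^2+(m-4)s^2\big).$$
Lemma 2 gives
$$\mathbb E\|e^\top V^+\|^{-2}\le\frac{1+\eta\tau_2m/(m-4)}{(1+\eta\lambda)^2}\,\Psi(V)^2.\tag{11}$$

By Cauchy–Schwarz, $(\mathbb E\Psi(V^+))^2$ is at most the product of (10) and (11). Using $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$,
$$\begin{aligned}2\log\frac{\mathbb E\Psi(V^+)}{\Psi(V)}&\le\eta\lambda\Big(\frac{4\tau_2}\lambda-2+\frac{4\tau_2}{\lambda(m-4)}+\frac72\eta L\Big)\\&\le\eta\lambda\Big(-\frac{2\theta}3+\frac\theta6+\frac\theta6\Big)\le-\frac23\theta\eta\tau_2.\end{aligned}\tag{12}$$

For the initial matrix, Cauchy–Schwarz and Lemma 2 give $\mathbb E\Psi\le\sqrt{dm/(m-4)}\le2\sqrt d$. Whether an iteration returns is decided before its $W$ is drawn. We may therefore iterate (12) for $\Psi$ times the indicator that no return has occurred. Since $\Psi\ge1$,
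$$\mathbb P(\text{the search reports "none"})\le2\sqrt d\,e^{-J\theta\eta\tau_2/3}\le\frac p{3S}.\tag{13}$$

**Step 3: the outer loop.** Lemma 1, (2) and (4) give $\|g-\nabla F(x)\|\le\tau_1$. Hence $\langle\nabla F(x),g/\|g\|\rangle\ge\|g\|-\tau_1$. By smoothness, a gradient step decreases $F$ by at least
$$\frac{(\|g\|-\tau_1)^2}{2L}\ge\frac{\epsilon_1^2}{8L}.$$

In a curvature step, the random sign cancels the linear Taylor term in expectation. By (9), the expected change of $F$ is at most
$$-\frac\delta2\Big(\frac{2\delta}\rho\Big)^2+\frac\rho6\Big(\frac{2\delta}\rho\Big)^3=-\frac{2\delta^3}{3\rho^2}.$$

Thus $F(x)-\inf F+D$ is a nonnegative supermartingale within each run, with initial value at most $\Delta$. A run contains at most $1+16L\Delta/\epsilon_1^2$ gradient steps and $1+3\rho^2\Delta/\delta^3$ searches. By optional stopping and Markov's inequality, it ends with $D>2\Delta$ with conditional probability at most $1/2$. All $R$ runs do so with probability at most $p/3$.

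If a run stops, then $\|\nabla F(\hat x)\|\le2\tau_1+\epsilon_1/2$, which is the first inequality of (7). There are at most $S$ searches in total. By (13), the probability of stopping at a point that violates the second inequality is at most $p/3$.

The same counts give $\tilde O(N_1)$ gradient exchanges, and at most $SmJ=\tilde O(N_2)$ exchanges inside searches.

**Step 4: producing the replies.** We use two concentration inequalities.

- For independent centered Euclidean vectors with $\|X_i\|\le G$ and $\sum_i\mathbb E\|X_i\|^2\le v$, we have $\|\sum_iX_i\|=O(\sqrt{v\Lambda}+G\Lambda)$ with probability at least $1-2e^{-\Lambda}$ [16].
- The average of $n$ independent centered symmetric $d\times d$ matrices of spectral norm at most $2L$ has spectral norm above $t$ with probability at most $2d\,e^{-nt^2/(32L^2)}$ [17].

*Gradients.* Each regular worker averages $n$ fresh stochastic gradients, clipped to norm $G=M\sqrt{nK/\Lambda}$. Clipping causes a bias of at most $M^2/G$. Apply the first inequality to the pooled average, and to the stacked vector of all regular workers' errors divided by $\sqrt r$. Since $K/2<r\le K$, with probability at least $1-4e^{-\Lambda}$,
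$$\|\bar y-\nabla F(x)\|=O\big(M\sqrt{\Lambda/(nK)}\big),\qquad \operatorname{rms}(y_k-\nabla f_k(x))=O\big(M\sqrt{\Lambda/n}\big).$$
As $\kappa\ge1/K$, taking $n=O(n_1\Lambda)$ gives (4) with half its tolerance. The same argument for a single worker estimates one local gradient to accuracy $\chi$ from $O(1+M^2\Lambda/\chi^2)$ samples.

*Products.* Let $\beta=\delta'/(2\sqrt d)$ and $\ell=\beta/\rho$. For each nonzero column $V_j$, the workers estimate $H_kv$ for $v=V_j/\|V_j\|$ with rms error at most $\beta$, and multiply by $\|V_j\|$. Then $\operatorname{rms}(Y_k-H_kV)\le\beta$.

In general, take $H_k=\nabla^2f_k(x)$ and use the quotient $(\nabla f_k(x+\ell v)-\nabla f_k(x))/\ell$. Its rms error is at most $\rho\ell/2=\beta/2$. Estimating both gradients to accuracy $\beta\ell/4$ adds at most $\beta/2$, and costs $O(n_2\Lambda)$ samples.

With smooth samples, each worker draws one mini-batch at the start of the search, and $H_k$ is the Hessian of its mini-batch loss. By the second inequality, a batch of size $O(n_2(\Lambda+\log d))$ gives $\|H_k-\nabla^2f_k(x)\|_{\rm op}\le\delta'$ with probability at least $1-e^{-\Lambda}$. The same difference quotient, applied to the mini-batch loss, has error at most $\beta/2$.

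*Transmission.* Gradient replies have norm at most $G$. Entries of product replies can be truncated to $[-L,L]$ without increasing their error. Rounding to $\tilde O(1)$ bits per entry therefore fits in the unused halves of the reply tolerances in (4) and (5). Each exchange then takes $\tilde O(1/\gamma)$ rounds of communication.

The number of exchanges is bounded deterministically. A logarithmic $\Lambda$ thus makes the total probability of violating (4) or (5) at most $p/3$. Consider the process in which inaccurate regular quantities are replaced by exact ones as they arise. Steps 1–3 apply to that process, and it agrees with DPD except with probability $p/3$. Adding the three failure probabilities completes the proof. ∎

## 5. LOWER BOUNDS

We first show that the two errors in (7) are unavoidable, whatever the communication and computation. The indistinguishability argument and part (i) follow [3, 4]. Part (ii) requires a bounded function whose Hessian has nearly maximal norm *everywhere*.

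**Theorem 2 (Unavoidable Errors).** *Let $1\le b<K/2$, $d\ge3$ and $\zeta,h>0$. For every method and each of the following events, there is a noiseless instance satisfying (2) and Assumptions 1–3 on which the event has probability at least $1/2$:*

*(i) $\|\nabla F(\hat x)\|\ge\sqrt\kappa\,\zeta$;*

*(ii) $\lambda_{\min}(\nabla^2F(\hat x))\le-(1-2/d)\sqrt\kappa\,h$.*

*The constants $L,M,\Delta,\rho$ do not depend on the method. In (ii), one can take $\rho=2\sqrt{1+\kappa}\,d^{3/2}h^2/\zeta$.*

*Proof.* Let $r=K-b$. Give $K-2b$ workers a cost $\psi$, a group of $b$ workers the cost $\psi+\frac rb\phi$, and the remaining $b$ workers the cost $\psi-\frac rb\phi$. All workers follow the protocol. Declaring either of the last two groups Byzantine gives two instances with costs $F_\pm=\psi\pm\phi$, and $\hat x$ has the same law in both.

Among the regular workers, the coefficient of $\phi$ has variance $1/\kappa$ and mean square $1+1/\kappa$. So (2) holds if $\|\nabla\phi\|\le\sqrt\kappa\zeta$ and $\|\nabla^2\phi\|_{\rm op}\le\sqrt\kappa h$. It suffices to make the event hold at every point for at least one of $F_\pm$.

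For (i), take $\phi=\sqrt\kappa\zeta x_1$ and $\psi=2\sqrt\kappa\zeta\sqrt{1+x_1^2}$. Both costs are bounded below, and their gradients are $2\sqrt\kappa\zeta$ apart everywhere.

For (ii), take $\psi=0$ and define
$$\varphi''(y)=\max\{-1,\min\{1,d\sin\pi y\}\}.$$
This function changes sign under $y\mapsto y+1$. Any continuous $g$ with that property has the antiderivative $-\frac12\int_y^{y+1}g$, which has the same property. We may thus choose $\varphi$ with $|\varphi'|\le1/2$ and $|\varphi|\le1/4$. Let $P=I-\mathbf 1\mathbf 1^\top/d$ and $\ell=2\zeta/(h\sqrt d)$, and set
$$\phi(x)=\sqrt\kappa h\,\ell^2\sum_{i=1}^d\varphi(y_i),\qquad y_i=\frac{(Px)_i}\ell+\frac1{2d}.$$
Then $\phi$ is bounded, $\|\nabla\phi\|\le\sqrt\kappa\zeta$, and
$$\nabla^2\phi=\sqrt\kappa h\,P\operatorname{diag}(\varphi''(y_i))P.$$
This Hessian has spectral norm at most $\sqrt\kappa h$. It is $(\sqrt\kappa h\pi d/\ell)$-Lipschitz, which gives the stated $\rho$.

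Since $\sum_iy_i=1/2$, some $y_i$ is at distance at least $1/(2d)$ from the integers. For this index, $|\varphi''(y_i)|=1$. Let $v$ be the normalized $i$-th column of $P$. Then $v_i^2=1-1/d$ and $\sum_{j\ne i}v_j^2=1/d$, so
$$|v^\top\nabla^2\phi(x)v|\ge(1-2/d)\sqrt\kappa h.$$
Hence (ii) holds at $x$ for one of $F_\pm=\pm\phi$. ∎

The bound obtained through (6) is also tight. Suppose $b\le K/3$ and $d\ge3$, and use construction (ii) on three coordinates with $h=\sqrt{\rho\zeta}/4$. It satisfies Assumption 3 with constant $\rho$, and forces a curvature error of $\sqrt{\kappa\rho\zeta}/12$. For sufficiently large $L,M,\Delta$, the optimal curvature error in terms of $\rho$ and $\zeta$ is therefore $\Theta(\sqrt{\kappa\rho\zeta})$.

The last result explains why DPD needs more than a bound on the size of the aggregation error. Its proof uses a hidden direction, as in [11].

**Theorem 3 (Error Size Alone Is Insufficient).** *There is an absolute constant $C$ with the following property. Let $0<\tau\le1/10$, $Q\ge1$ and $d\ge C\tau^{-2}\log(12Q)$. Suppose that a randomized method makes $Q$ adaptive queries $(x,v)$ with $\|v\|=1$. It observes only $\nabla F(x)$ and $\nabla^2F(x)v$, each with an adversarial error of norm at most $\tau$. Then there is an $F$, with its first three derivatives bounded by $C$ and $F(0)-\inf F\le2$, such that with probability at least $1/2$,*
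$$\|\nabla F(\hat x)\|\ge1/4\quad\text{or}\quad\lambda_{\min}(\nabla^2F(\hat x))\le-1/2.$$

*Proof.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For a unit vector $e$, let
$$F_e=\psi-U_e,\qquad \psi(x)=\tfrac12\sqrt{1+\|x\|^2},\qquad U_e(x)=\tfrac12\langle e,x\rangle^2\omega(\|x\|^2).$$
These functions satisfy the stated bounds in operator norm. The adversary answers with the derivatives of $\psi$ whenever this is admissible, and truthfully otherwise.

Run the method against $\psi$, and draw $e$ uniformly and independently. For a fixed $y$, the spherical cap bound gives $\mathbb P(|\langle e,y\rangle|>s\|y\|)\le2\exp(-ds^2/2)$. Take $s=\sqrt{2\log(12Q)/d}$. With probability at least $1/2$, all $2Q$ query vectors and the output satisfy $|\langle e,y\rangle|\le s\|y\|$.

Every term of $\nabla U_e(x)$ and $\nabla^2U_e(x)v$ contains a factor $\langle e,x\rangle$ or $\langle e,v\rangle$, and vanishes for $\|x\|\ge2$. On the event above, these quantities have norm $O(s)$, which is at most $\tau$ for large $C$. The run against $F_e$ then coincides with the run against $\psi$.

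If $\|\hat x\|\le1$, then $e^\top\nabla^2F_e(\hat x)e\le\frac12-1$. Otherwise, $\|\nabla F_e(\hat x)\|\ge\frac1{2\sqrt2}-\tau\ge\frac14$. Averaging over $e$ gives a fixed $e$ for which the claim holds. ∎

We leave open the factor of about two between Theorems 1 and 2, and the best dependence on $d$ of the sample count when the samples are not smooth.
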